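# Convergence and failure of implied-state estimators in the Hull–White model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implied-state estimators invert option prices for the latent volatility at a trial parameter, re-estimate the parameter from the recovered series, and iterate. Their theory assumes that this map is a contraction with a single fixed point. We examine both assumptions in the model for which the method was devised, with uncorrelated volatility and one option of fixed maturity and moneyness.

Let the variance be a driftless geometric Brownian motion, and let the strike lie between one fifth and five times the forward price. We prove that the iteration has exactly one fixed point and approaches it monotonically and geometrically, for every nonconstant sample, maturity and starting value. At the money the contraction modulus is at most 0.46. The proof rests on a Harnack-type inequality for option prices, which fails at extreme strikes.

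With the same pricing formula, stationary Ornstein–Uhlenbeck log-volatility and at-the-money options, the volatility of volatility is estimated with at least 91% efficiency in the limit of frequent sampling. If the log-volatility also mean-reverts under the pricing measure, both assumptions fail for some parameter values. Finally, for smooth criteria, stationary ergodic data and a contracting map, one maximization per new observation gives the same limit law as complete iteration. This answers a question of Patilea and Renault (1997).

**Keywords:** implied states, latent backfitting, recursive estimation, stochastic volatility, Hartman–Watson function

## 1 Introduction

Renault and Touzi (1996) estimate a stochastic volatility model by alternating two simple operations. They convert option prices into volatilities through the Hull and White (1987) formula at a trial parameter. They then maximize the likelihood of these volatilities as if they had been observed. Patilea and Renault (1997, PR hereafter) made this scheme into a general method, later called latent backfitting (Pastorello, Patilea and Renault (2003)).

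The asymptotic theory of PR assumes that the true parameter is the only fixed point of the updating map (their Assumption 2.2) and that this map contracts (their Assumption 3.2). For the Hull–White model, PR can only report that uniqueness seems to hold. They also expect that prices are less informative than latent volatilities and that the iteration is nearly efficient. Their own examples show that neither uniqueness nor the ordering of information follows from general principles.

Dominitz and Sherman (2005) develop the theory of asymptotic contractions and apply it to a binary response model. Fan, Pastorello and Renault (2015) obtain efficient iterations under information dominance conditions. Frazier and Renault (2017) obtain efficient two-step estimators from a consistent first step. To our knowledge, global convergence has not been established from the Hull–White formula itself. The difficulty is that the formula is an integral over volatility paths, and it must be inverted at parameters far from the truth.

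Our main result, Proposition 3.1, proves global convergence in Hull and White's driftless lognormal specification, for strikes within a factor five of the forward price. It is a finite-sample statement and makes no assumption on how the data were generated. It follows from a differential inequality for the ratio of two option sensitivities (Proposition 2.1). That inequality also confirms PR's expectations about information and, at the money, about efficiency, in the limit of frequent sampling. We then show that some restriction on the strike is necessary. We also show that both assumptions of PR can fail under the mean-reverting pricing dynamics used by Renault and Touzi.

Section 2 introduces the model and the inequality, and section 3 treats the iteration. Section 4 derives the limit law of the recursive argmax estimator, which PR left open. Section 5 applies these results to stationary volatility, and section 6 gives the mean-reverting counterexamples. Proofs are collected in the appendix.

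## 2 The framework and the identification problem

Let $X$ be the logarithm of the volatility of a forward price $F$. Under the pricing measure,

$$dX_r=-\gamma^2dr+\gamma\,dW_r, \tag{2.1}$$

where $W$ is independent of the Brownian motion driving $F$. The variance $e^{2X}$ is therefore a driftless geometric Brownian motion, and $\gamma>0$ is the volatility of volatility.

At dates $0,\Delta,\dots,T\Delta$ we observe, without error, a European option with fixed time to maturity $\tau$ and fixed log-moneyness $k=\log(K/F)$. Let $Y_i\in(0,1)$ be its undiscounted time value divided by $\min(F,K)$. The Hull–White formula reads $Y_i=g(X_{i\Delta},\gamma)$, where

$$g(x,\gamma)=E\left[\Psi\Big(\int_0^\tau e^{2X_r}dr\Big)\,\Big|\,X_0=x\right],\qquad 
\Psi(v)=\frac{e^{|k|/2}}{\sqrt{2\pi}}\int_0^{\sqrt v}e^{-k^2/(2z^2)-z^2/8}\,dz. \tag{2.2}$$

The function $g$ is smooth, $g_x>0$, and $g(\cdot,\gamma)$ maps $\mathbb R$ onto $(0,1)$. Its inverse $\xi(\cdot,\gamma)$ is the *implied state*. Define

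$$\mathcal E(x,\gamma)=-\frac{\partial}{\partial x}\left(\frac{\gamma\, g_\gamma}{g_x}\right).$$

Since $\partial\xi/\partial\log\gamma=-\gamma g_\gamma/g_x$, any two prices $y,y'$ satisfy

$$\frac{\partial}{\partial\log\gamma}\big[\xi(y',\gamma)-\xi(y,\gamma)\big]=\int_{\xi(y,\gamma)}^{\xi(y',\gamma)}\mathcal E(x,\gamma)\,dx. \tag{2.3}$$

Thus $\mathcal E$ is the elasticity of implied increments with respect to the trial parameter. If it exceeds one, raising the trial value inflates the implied fluctuations more than proportionally, and a wrong guess can confirm itself.

**Proposition 2.1** *Let $\tau>0$ and let $g$ be given by (2.1)–(2.2).*

*i) If $|k|\le\log5$, then $0<\mathcal E(x,\gamma)<1$ for all $x\in\mathbb R$ and $\gamma>0$.*

*ii) If $k=0$, then $\mathcal E\le0.46$ everywhere.*

*iii) If $0<|k|\le\log5$, then $\sup_x\mathcal E(x,\gamma)=1$ for every $\gamma$. If $|k|$ is large enough, then $\mathcal E>1$ at some point.*

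The upper bound is an analogue of the inequality of Li and Yau (1986). If the price were $E\varphi(x+\gamma W_\tau)$ with $\varphi$ increasing, then $\mathcal E\le1$ would be their inequality for the positive solution $g_x$ of the heat equation. In (2.2) the payoff depends on the whole path, and part *iii)* shows that monotonicity of the payoff no longer suffices.

## 3 Iterative $M$-estimation

Take (2.1) as the latent statistical model, so that there is no volatility risk premium. For a trial value $\gamma^1$, put

$$\delta_i=\xi(Y_i,\gamma^1)-\xi(Y_{i-1},\gamma^1),\qquad U_T(\gamma^1)=\frac1T\sum_{i=1}^T\delta_i^2 .$$

Write $v=\gamma^2\Delta$. Up to terms free of $\gamma$, the average conditional log-likelihood of the implied states is $-\frac12\{\log v+U_T(\gamma^1)/v+v\}$. Its maximizer $\bar\gamma_T(\gamma^1)$ is determined by

$$v+v^2=U_T(\gamma^1). \tag{3.1}$$

The Renault–Touzi iteration is $\gamma^{(p+1)}=\bar\gamma_T(\gamma^{(p)})$.

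**Proposition 3.1** *Let $\tau,\Delta>0$, and let $Y_0,\dots,Y_T$ be any numbers in $(0,1)$, not all equal.*

*i) If $|k|\le\log5$, then $\bar\gamma_T$ has exactly one fixed point $\hat\gamma_T$ in $(0,\infty)$. From every starting value, $\gamma^{(p)}$ converges to it monotonically and at a geometric rate.*

*ii) If $k=0$, then $|\log(\gamma^{(p)}/\hat\gamma_T)|\le0.46^{\,p}\,|\log(\gamma^{(0)}/\hat\gamma_T)|$.*

*iii) If $|k|$ is large enough, there are a value of $\Delta$ and a sample for which $\bar\gamma_T$ has at least three fixed points.*

The same proof applies when (3.1) is replaced by the realized variance update $v=U_T(\gamma^1)$, which does not use the drift of $X$ under the physical measure.

## 4 The asymptotic distribution of the recursive $M$-estimator

This section is not specific to option pricing. Consider

$$Q_T(\theta,\theta^1)=\frac1T\sum_{i=1}^Tq(w_i,\theta,\theta^1),\qquad \bar\theta_T(\theta^1)\in\arg\max_{\theta\in\Theta}Q_T(\theta,\theta^1),$$

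with a measurable choice of maximizer. PR propose to perform a single maximization when each observation arrives:

$$\hat\theta_{T+1}=\bar\theta_T(\hat\theta_T). \tag{4.1}$$

They prove consistency and conjecture that the limit law is less concentrated than under complete iteration. Under the conditions below there is no such loss.

**Assumption 4.1** *The process $(w_i)$ is stationary and ergodic. The set $\Theta\subset\mathbb R^d$ is compact and convex, with $\theta^0$ in its interior.*

*i) The function $q$ is continuous in $(\theta,\theta^1)$ and $E\sup|q|<\infty$. For each $\theta^1$, the function $Eq(w_1,\cdot,\theta^1)$ has a unique maximizer $\bar\theta(\theta^1)$. The map $\bar\theta$ fixes $\theta^0$ and is a contraction for some norm.*

*ii) Near $(\theta^0,\theta^0)$ the score $s=\partial q/\partial\theta$ is continuously differentiable in $(\theta,\theta^1)$, and its derivatives have an integrable envelope. At $(\theta^0,\theta^0)$, the matrix $\Sigma=-E\,\partial s/\partial\theta'$ is invertible, the scores $s_i$ are centered and square integrable, and $T^{-1/2}\sum_{i\le T} s_i\to N(0,B)$ in distribution.*

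Let $D=\Sigma^{-1}E\,\partial s/\partial\theta^{1\prime}$, the Jacobian of $\bar\theta$ at $\theta^0$.

**Proposition 4.1** *Under Assumption 4.1, the estimator (4.1) is strongly consistent from any starting value, and*

$$\sqrt T(\hat\theta_{T+1}-\theta^0)=(I-D)^{-1}\Sigma^{-1}\frac1{\sqrt T}\sum_{i=1}^Ts_i+o_p(1). \tag{4.2}$$

*Every sequence of fixed points of $\bar\theta_T$ has the same expansion. Both estimators are asymptotically normal with variance $(I-D)^{-1}\Sigma^{-1}B\Sigma^{-1}(I-D')^{-1}$.*

The proof uses the familiar idea of tracking a slowly moving target. Li and Song (2026) use it to obtain a local equivalence for predictor–corrector schemes, with independent data and criteria that depend on a finite-dimensional running statistic.

## 5 Example: stationary volatility

Keep the pricing formula (2.1)–(2.2). Under the physical measure, let $X$ be the stationary solution of

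$$dX_r=\kappa(m-X_r)\,dr+\gamma\,dW_r. \tag{5.1}$$

This corresponds to a volatility risk premium that is affine in $X$. Put $\theta=(\kappa,m,\log\gamma)$. Let $q$ be the Gaussian log transition density of (5.1), evaluated at the implied states $\xi(Y_{i-1},\gamma^1)$ and $\xi(Y_i,\gamma^1)$.

**Proposition 5.1** *Let $|k|\le\log5$, and let $J$ be a compact interval of positive length centered at $\log\gamma^0$. Suppose that one of the following holds:*

- *$\Delta$ is below a positive threshold that depends on $(\theta^0,k,\tau,J)$;*
- *$k=0$ and $e^{-\kappa^0\Delta}\ge0.85$.*

*Then Assumption 4.1 holds on $\Theta=\mathcal C\times J$ for every sufficiently large compact rectangle $\mathcal C\subset(0,\infty)\times\mathbb R$.*

In particular, the identification and contraction assumptions of PR hold. We next compare three asymptotic variances for $\log\gamma$, with $(\kappa,m)$ unknown. They are the Cramér–Rao bound $v_{\rm lat}$ of the latent model, the bound $v_{\rm obs}$ of the observable model, and the variance $v_{\rm it}$ given by Proposition 4.1.

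**Proposition 5.2** *Let $|k|\le\log5$ and $\mathcal E_0=\mathcal E(X_0,\gamma^0)$. As $\Delta\to0$,*

$$v_{\rm lat}\to\frac12,\qquad v_{\rm obs}\to\frac1{2E[(1-\mathcal E_0)^2]}>\frac12,\qquad v_{\rm it}\to\frac1{2(1-E\mathcal E_0)^2}.$$

*If $k=0$, then $\lim v_{\rm obs}/v_{\rm it}>0.91$ for every $\theta^0$ and $\tau$.*

## 6 Counterexamples: mean reversion under the pricing measure

Now let (5.1) hold under both measures, and compute the expectation in (2.2) under (5.1) with $k=0$. This is the specification that PR describe as typical for Renault and Touzi.

Use the coordinates $\theta=(\kappa,m,\varsigma)\in(0,\infty)\times\mathbb R\times(0,\infty)$, where $\varsigma=\gamma/\sqrt{2\kappa}$ is the stationary standard deviation. At a trial value $\theta$ the implied state is $h(X)$, where $g(h(x),\theta)=g(x,\theta^0)$. The population update $\bar\theta(\theta)$ is given by

$$\bar m=Eh(X_0),\qquad \bar\varsigma^2=\operatorname{Var}h(X_0),\qquad e^{-\bar\kappa\Delta}=\operatorname{Corr}\big(h(X_0),h(X_\Delta)\big). \tag{6.1}$$

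**Proposition 6.1** *i) Suppose that $\kappa^0\tau>2(1-e^{-\kappa^0\tau})$, which holds for $\kappa^0\tau\ge1.6$. For any $m^0$ and $\Delta$, and all sufficiently small $\varsigma^0$, the Jacobian of $\bar\theta$ at $\theta^0$ has an eigenvalue below $-1$. Hence $\bar\theta$ is not a contraction near $\theta^0$ in any norm.*

*ii) There exist $\tau$, $\Delta$ and $\theta^0$ for which $\bar\theta$ has a fixed point other than $\theta^0$.*

Part *ii)* disproves the unique fixed point property as a general statement about this model. Its construction uses extreme parameter values, and we do not decide whether uniqueness holds on empirically plausible parameter sets.

## References

[1] Abramowitz, M. and I. Stegun (1964), *Handbook of Mathematical Functions*, National Bureau of Standards.

[2] Brascamp, H. and E. Lieb (1976), "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems", *Journal of Functional Analysis*, 22, 366–389.

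[3] Dominitz, J. and R. Sherman (2005), "Some convergence theory for iterative estimation procedures with an application to semiparametric estimation", *Econometric Theory*, 21, 838–863.

[4] Fan, Y., S. Pastorello and E. Renault (2015), "Maximization by parts in extremum estimation", *Econometrics Journal*, 18, 147–171.

[5] Frazier, D. and E. Renault (2017), "Efficient two-step estimation via targeting", *Journal of Econometrics*, 201, 212–227.

[6] Hull, J. and A. White (1987), "The pricing of options on assets with stochastic volatilities", *Journal of Finance*, 42, 281–300.

[7] Li, P. and S.-T. Yau (1986), "On the parabolic kernel of the Schrödinger operator", *Acta Mathematica*, 156, 153–201.

[8] Li, Z. and Y. Song (2026), "Higher-order equilibrium tracking for EM-compressible online estimation", arXiv:2605.08864.

[9] Matsumoto, H. and M. Yor (2005), "Exponential functionals of Brownian motion, I: Probability laws at fixed time", *Probability Surveys*, 2, 312–347.

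[10] Nelson, E. (1973), "The free Markoff field", *Journal of Functional Analysis*, 12, 211–227.

[11] Pastorello, S., V. Patilea and E. Renault (2003), "Iterative and recursive estimation in structural nonadaptive models", *Journal of Business and Economic Statistics*, 21, 449–509.

[12] Patilea, V. and E. Renault (1997), "Continuously updated extremum estimators", working paper.

[13] Prékopa, A. (1973), "On logarithmic concave measures and functions", *Acta Scientiarum Mathematicarum*, 34, 335–343.

[14] Renault, E. and N. Touzi (1996), "Option hedging and implied volatilities in a stochastic volatility model", *Mathematical Finance*, 6, 279–302.

## Appendix

Auxiliary notation is local to each proof. The symbols $J_0,J_1,K_0,K_1$ denote the usual Bessel functions.

### Facts used

Let $A_t^{(\nu)}=\int_0^te^{2(W_r+\nu r)}dr$. We use three results from Matsumoto and Yor (2005, section 2, Theorem 4.1 and Proposition 4.2).

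First, by Yor's formula, the pair $(A_t^{(\nu)},\,e^{W_t+\nu t}/A_t^{(\nu)})$ has density

$$(a\omega)^\nu e^{-\nu^2t/2}\exp\Big(-\frac1{2a}-\frac{a\omega^2}2\Big)\frac{\vartheta(\omega)}a,\qquad a,\omega>0. \tag{A.1}$$

Here $\omega\vartheta(\omega)$ is the Hartman–Watson function at time $t$. The function $\vartheta$ is continuous, with $0\le\vartheta(\omega)\le C_te^{-\omega}$. Second,

$$\mathcal L(v):=\int_0^\infty e^{-v\omega}\vartheta(\omega)\,d\omega=\frac1{\sqrt{2\pi t}}\exp\Big(-\frac{(\operatorname{arccosh}v)^2}{2t}\Big),\qquad v\ge1. \tag{A.2}$$

Third, by Dufresne's identity, $1/(2A_\infty^{(-1)})$ is a standard exponential variable.

Put $\Lambda(v)=v\int_0^\infty e^{-v\eta}K_0(\eta)\,d\eta$. The classical Laplace transform of $K_0$ gives $\Lambda(\cos\phi)=\phi\cot\phi$ and $\Lambda(\cosh b)=b\coth b$. By (A.2), $-tv\mathcal L'(v)=\Lambda(v)\mathcal L(v)$. Inverting the Laplace transforms yields the convolution identity

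$$t\,\omega\,\vartheta(\omega)=(K_0*\vartheta)(\omega). \tag{A.3}$$

For $v>1$, each of the following expressions equals $-(\Lambda(v)/v)'$:

$$1-v\Lambda'(v)=\frac{\Lambda(v)-1}{v^2-1}=\frac1{v^2}\int_0^\infty\eta e^{-\eta}K_0(\eta/v)\,d\eta. \tag{A.4}$$

Hence $v^2(1-v\Lambda'(v))$ is positive and increasing, and $\Lambda(v)-\log v$ decreases to $\log2$.

### Proof of Proposition 2.1

*Step 1: scaling.* Put $s=e^x/(2\gamma)$ and $t=\gamma^2\tau$, and let $(A,\omega)$ have the law (A.1) with $\nu=-1$. Brownian scaling gives $g(x,\gamma)=G(s,t):=E\Psi(4s^2A)$. Let

$$\psi(a)=s\,\partial_s\Psi(4s^2a)=\text{const}\cdot s\sqrt a\,\exp\Big(-\frac{k^2}{8s^2a}-\frac{s^2a}2\Big).$$

Since $dA/dt=A^2\omega^2$, we have $sG_s=E\psi(A)$ and $2G_t=E[\psi(A)A\omega^2]$. Also $g_x=sG_s$ and $\gamma g_\gamma=2tG_t-sG_s$. Therefore

$$\mathcal E=-s\,\partial_sN,\qquad N:=\frac{t\,E[\psi(A)A\omega^2]}{E\psi(A)}. \tag{A.5}$$

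*Step 2: $\mathcal E>0$.* We first show that $\ell(x)=e^x\vartheta(e^x)$ is log-concave. Consider the Feynman–Kac kernel

$$\mathcal K(x,y)=\frac{e^{-(y-x)^2/(2t)}}{\sqrt{2\pi t}}\,E\Big[\exp\Big(-\frac12\int_0^te^{2(x+W_r)}dr\Big)\,\Big|\,W_t=y-x\Big].$$

The conditioned path is an affine function of $x$ plus a Brownian bridge. By Prékopa's theorem that marginals of log-concave functions are log-concave, $\mathcal K(\cdot,y)$ is log-concave, as in Brascamp and Lieb (1976). From (A.1) with $\nu=0$ and the substitution $\omega=e^{x+z}$,

$$\mathcal K(x,y)=\int_{\mathbb R}\exp\Big(-e^y\cosh z-\tfrac12e^{2x+z-y}\Big)\ell(x+z)\,dz.$$

Divide by $\int\exp(-e^y\cosh z)\,dz$ and let $y\to\infty$. Since $\ell$ is bounded and continuous, the limit is $\ell(x)$. So $\ell$ is log-concave.

Let $r(a)=\int e^{-a\omega^2/2}\vartheta(\omega)\,d\omega/\omega$. Then $r(e^z)=\int\exp(-e^{z+2x}/2-x)\,\ell(x)\,dx$ is log-concave in $z$, again by Prékopa's theorem. Hence

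$$\varrho(a):=E[A\omega^2\mid A=a]=-2a\,r'(a)/r(a)$$

is nondecreasing. It is not constant, because otherwise $r$ would be a power function and $A$ would have infinite moments.

By (A.5), $-\mathcal E/t$ is the covariance of $\varrho(A)$ and $s\partial_s\log\psi(A)=1+k^2/(4s^2A)-s^2A$, under the law of $A$ weighted by $\psi$. The second function is strictly decreasing in $A$, so $\mathcal E>0$.

*Step 3: a decomposition.* Put

$$u=\sqrt{1+\frac{k^2}{4s^2}},\quad S=us,\quad p=u\omega,\quad R(p)=\sqrt{p^2+S^2},\quad c(p)=R'(p)=\frac p{R(p)}.$$

The integrals over $a$ in (A.5) are elementary:

$$\int_0^\infty a^{-3/2}e^{-u^2/(2a)-a(s^2+\omega^2)/2}\,da=\frac{\sqrt{2\pi}}u\,e^{-R},$$

and an additional factor $a$ in the integrand multiplies the result by $u^2/R$. Let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{-R(u\omega)}\vartheta(\omega)/\omega$, and let $Z(u,S)$ be its normalizing constant. Treating $u$ and $S$ as separate variables, we obtain

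$$N=t\,\langle p^2/R\rangle=-t\,u\,\partial_u\log Z.$$

We have $s\partial_s\log u=-(1-u^{-2})$ and $s\partial_s\log S=u^{-2}$. Consequently

$$\mathcal E=(1-u^{-2})\,\mathcal E_1+u^{-2}\mathcal E_2,\qquad\mathcal E_1=u\,\partial_uN,\qquad\mathcal E_2=-S\,\partial_SN. \tag{A.6}$$

With $\alpha=t\langle p^2S^2/R^3\rangle$, differentiation gives

$$\mathcal E_1=N+\alpha-t\operatorname{Var}(p^2/R)\le N+\alpha,\qquad \mathcal E_2=\alpha+t\operatorname{Cov}(p^2/R,\,S^2/R)\le\alpha. \tag{A.7}$$

The covariance is nonpositive because $p^2/R$ increases with $p$ and $S^2/R$ decreases.

*Step 4: the case $u^2\le3/2$.* For $f\ge0$, identity (A.3) gives

$$t\,\langle p^2f(p)\rangle=\Big\langle p\int_0^\infty f(p+\eta)\,e^{R(p)-R(p+\eta)}K_0(\eta/u)\,d\eta\Big\rangle. \tag{A.8}$$

The factor $t$ has disappeared from the right side, which makes the bounds below uniform in maturity.

By convexity, $R(p+\eta)-R(p)\ge c\eta$. If $f$ is decreasing, the quantity averaged on the right of (A.8) is therefore at most

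$$R\,f(p)\,\Lambda(uc)\le u\,R\,f(p)\,\Lambda(c), \tag{A.9}$$

since $\Lambda(v)/v$ decreases. For $c=\cos\phi\in(0,1)$ we have $\Lambda(c)\le1$ and

$$(1-c^2)\Lambda(c)=\phi\sin\phi\cos\phi\le\tfrac14\max_{0\le z\le\pi}z\sin z<0.46.$$

Taking $f=1/R$ gives $N\le u$. Taking $f=S^2/R^3$ gives $\alpha\le0.46\,u$. By (A.6) and (A.7),

$$\mathcal E\le u\,(1-u^{-2}+0.46).$$

When $k=0$ we have $u=1$, which proves *ii)*. For $u^2\le3/2$ the bound is below $0.98$.

*Step 5: the case $u^2>3/2$, first term.* Since $k^2\le(\log5)^2<8/3$, we now have $S^2=k^2/(4(1-u^{-2}))<2$. We use the Laplace transform (Abramowitz and Stegun (1964), section 29.3)

$$e^{-p}-e^{-R(p)}=\int_1^\infty e^{-pv}\,\frac{S\,J_1(S\sqrt{v^2-1})}{\sqrt{v^2-1}}\,dv.$$

It implies

$$\frac{e^{-R(p)}}p=\int_1^\infty e^{-pv}\chi(v)\,dv,\qquad\chi(v)=1-\int_0^{S\sqrt{v^2-1}}\frac{S\,J_1(z)}{\sqrt{S^2+z^2}}\,dz. \tag{A.10}$$

We claim that $\chi>0$. Let $\zeta\ge0$ be a random variable with $P(\zeta>z)=S/\sqrt{S^2+z^2}$. Since $J_0'=-J_1$, we have $\chi(v)=EJ_0(\min(\zeta,S\sqrt{v^2-1}))$. Moreover $J_0(z)\ge\max(1-z^2/4,-1/2)$, and this lower bound is nonincreasing. Thus

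$$\chi(v)\ge1-\int_0^{\sqrt6}\frac z2\,P(\zeta>z)\,dz=1-\frac S2\big(\sqrt{S^2+6}-S\big),$$

which is positive because $S^2<2$.

We may therefore extend $\langle\cdot\rangle$ to pairs $(\omega,v)$, with density proportional to $\chi(v)e^{-u\omega v}\vartheta(\omega)$. By (A.10), $Z=u\int_1^\infty\chi(v)\mathcal L(uv)\,dv$. Differentiating $\log Z$ once and twice in $\log u$ gives

$$N=\langle\Lambda(uv)\rangle-t,\qquad\mathcal E_1=\langle uv\,\Lambda'(uv)\rangle-t^{-1}\operatorname{Var}\Lambda(uv). \tag{A.11}$$

Drop the variance, and use the monotonicity noted after (A.4). This gives

$$(u^2-1)(1-\mathcal E_1)\ge(\Lambda(u)-1)\,\langle v^{-2}\rangle. \tag{A.12}$$

*Step 6: the case $u^2>3/2$, second term.* Since $-\eta K_0'(\eta)=\eta K_1(\eta)\le1$, we have $K_0(\eta/u)\le K_0(\eta)+\log u$. Insert this in (A.8) with $f=S^2/R^3=c'$, and bound the part containing $K_0(\eta)$ as in Step 4. We get

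$$\alpha\le0.46+\log u\,\Big\langle p\,e^{R(p)}\int_p^\infty c'(\eta)e^{-R(\eta)}d\eta\Big\rangle.$$

For $\eta\ge p$ we have $c(p)\ge(p/\eta)\,c(\eta)$ and $c(\eta)\le1$. Integration by parts gives

$$\int_p^\infty c'e^{-R}d\eta=\int_p^\infty\big(c(\eta)-c(p)\big)\,c(\eta)\,e^{-R(\eta)}d\eta\le\int_p^\infty(\eta-p)\frac{e^{-R(\eta)}}\eta\,d\eta.$$

By (A.10), the last integral equals $\int_1^\infty v^{-2}e^{-pv}\chi(v)\,dv$. After multiplication by $pe^{R(p)}$, it is the conditional mean of $v^{-2}$ given $p$. Hence

$$\mathcal E_2\le\alpha\le0.46+\langle v^{-2}\rangle\log u.$$

Combining this with (A.6) and (A.12), and using $\langle v^{-2}\rangle\le1$,

$$u^2(1-\mathcal E)\ge0.54+\big(\Lambda(u)-\log u-1\big)\langle v^{-2}\rangle\ge0.54-(1-\log2)>0.$$

This completes the proof of *i)*.

*Step 7: proof of iii).* Let $0<|k|\le\log5$. For small $s$, Step 5 applies and (A.11) gives $N\ge\log u-t\ge-\log s+\text{const}$. By (A.5), this is incompatible with $\sup_x\mathcal E<1$.

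Now let $|k|\to\infty$. Laplace's method in (2.2) shows that $\Psi(2|k|z)\to\mathbb 1(z>1)$ for $z\ne1$. Define

$$L_\gamma=\frac1{2\gamma}\log\Big(\frac1\tau\int_0^\tau e^{2\gamma W_r-2\gamma^2r}dr\Big),$$

which has a positive density by (A.1). Then $\xi(y,\gamma)-\frac12\log(2|k|/\tau)$ converges to the $y$-quantile of $-\gamma L_\gamma$.

Suppose that $\mathcal E\le1$ everywhere along a sequence $|k|\to\infty$. By (2.3), the distance between any two quantiles of $L_\gamma$ is nonincreasing in $\gamma$. As $\gamma\to0$, $L_\gamma$ tends to $\tau^{-1}\int_0^\tau W_r\,dr$. These distances are therefore at most those of $N(0,\tau/3)$.

However, Jensen's inequality gives $L_\gamma\ge\frac2\tau\int_{\tau/2}^\tau W_r\,dr-\text{const}$, and this Gaussian variable has variance $2\tau/3$. Comparing extreme upper quantiles gives a contradiction. ∎

### Proof of Proposition 3.1

Let $\phi(\log\gamma)=\log\bar\gamma_T(\gamma)$. We first show that $\phi$ is bounded, for any $k$.

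As $\gamma\to0$, $g(x,\gamma)\to\Psi(\tau e^{2x})$. As $\gamma\to\infty$, $g(x+\log\gamma,\gamma)\to E\Psi(e^{2x}A_\infty^{(-1)})$. Both limits are increasing bijections onto $(0,1)$, so the inverses also converge. Since the sample is not constant, $U_T$ has finite positive limits at $0$ and $\infty$. Hence $\phi$ maps $\mathbb R$ into a compact interval.

Let $\bar{\mathcal E}_i$ be the average of $\mathcal E(\cdot,\gamma)$ between the implied states at dates $i-1$ and $i$. By (2.3) and (3.1),

$$\phi'=\frac{1+v}{1+2v}\cdot\frac{\sum_i\delta_i^2\,\bar{\mathcal E}_i}{\sum_i\delta_i^2}.$$

If $|k|\le\log5$, then $0<\phi'<1$ by Proposition 2.1. By continuity, $\phi$ is an increasing contraction of the compact interval containing its range. This proves *i)*. If $k=0$, then $\phi'\le0.46$ on $\mathbb R$, which proves *ii)*.

For *iii)*, choose $(x,\gamma)$ with $\mathcal E(x,\gamma)>1$. Take $T=1$, $Y_0=g(x,\gamma)$ and $Y_1=g(x+\delta,\gamma)$. Let $v>0$ solve $v+v^2=\delta^2$, and put $\Delta=v/\gamma^2$. Then $\log\gamma$ is a fixed point of $\phi$, and its slope exceeds one when $\delta$ is small. Since $\phi$ is bounded, there is another fixed point on each side. ∎

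### Proof of Proposition 4.1

Limits in this proof are almost sure. The uniform ergodic theorem, compactness and uniqueness of the maximizers give $\varepsilon_T:=\sup\|\bar\theta_T-\bar\theta\|\to0$, as in PR's Proposition 3.1. Put $x_T=\hat\theta_T-\theta^0$. Then $\|x_{T+1}\|\le c\|x_T\|+\varepsilon_T$ for some $c<1$, so $x_T\to0$.

The maximizer is thus eventually interior. Let $\bar s_T=T^{-1}\sum_{i\le T}s_i$. The mean value theorem applied to the first order condition gives

$$x_{T+1}=D_Tx_T+\Sigma_T^{-1}\bar s_T,\qquad D_T\to D,\quad\Sigma_T\to\Sigma. \tag{A.13}$$

We have $\|D\|\le c$, because $D$ is the Jacobian of a contraction.

Square integrability and the Borel–Cantelli lemma give $s_T=o(T^{1/2})$. Hence $\bar s_T-\bar s_{T-1}=o(T^{-1/2})$. It follows that $b_T=T^{-1/2}+\|\bar s_T\|$ satisfies $b_{T-1}/b_T\to1$.

Put $z_T=(I-D)^{-1}\Sigma^{-1}\bar s_T$ and $\rho_T=x_{T+1}-z_T$. By (A.13),

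$$\rho_T=D_T\rho_{T-1}+D_T(z_{T-1}-z_T)+(D_T-D)z_T+(\Sigma_T^{-1}-\Sigma^{-1})\bar s_T.$$

The last three terms are $o(b_T)$. Therefore

$$\|\rho_T\|/b_T\le(c+o(1))\,\|\rho_{T-1}\|/b_{T-1}+o(1),$$

and so $\rho_T=o(b_T)$. Since $b_T=O_p(T^{-1/2})$, (4.2) follows.

A fixed point of $\bar\theta_T$ lies within $\varepsilon_T/(1-c)$ of $\theta^0$. Its deviation from $\theta^0$ satisfies an equation of the form (A.13) with the same vector on both sides, which gives the same expansion. ∎

### Proof of Proposition 5.1

Let $h(x)=\xi(g(x,\gamma^0),\gamma)$. By (2.3) and Proposition 2.1, $h'$ lies between $1$ and $\gamma/\gamma^0$. Moreover $\partial h/\partial\log\gamma=n(h,\gamma)$, where $n=-\gamma g_\gamma/g_x$ is 1-Lipschitz in $x$. Both $h$ and its derivative in $\log\gamma$ thus grow at most linearly in $x$, uniformly on $J$.

Since $q$ is quadratic in the implied states, all the envelope conditions hold. At $\theta^0$ the $s_i$ are the scores of a Gaussian autoregression. They form a square integrable martingale difference sequence, with $B=\Sigma$ positive definite. It remains to verify the contraction.

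Put $U=E(h(X_\Delta)-h(X_0))^2$, $V=\operatorname{Var}h(X_0)$ and $\rho=1-U/(2V)$. The Hermite expansion of $h$ shows that $\rho\in(0,1)$. The unique unconstrained maximizer of the limit criterion is

$$\bar m=Eh(X_0),\qquad\bar\kappa=-\Delta^{-1}\log\rho,\qquad\bar\gamma^2=2\bar\kappa V.$$

Let $\mathcal E_U$ and $\mathcal E_V$ be the derivatives of $\frac12\log U$ and $\frac12\log V$ with respect to $\log\gamma$. Note that $2V$ is the mean squared difference of two independent copies of $h(X_0)$. By (2.3), both $\mathcal E_U$ and $\mathcal E_V$ are therefore weighted averages of $\mathcal E$. Differentiation gives

$$\frac{d\log\bar\gamma}{d\log\gamma}=\beta\,\mathcal E_U-(\beta-1)\,\mathcal E_V,\qquad\beta=\frac{1/\rho-1}{\log(1/\rho)}\ge1. \tag{A.14}$$

Let $\Delta\to0$. The bounds on $h'$ give $\beta\to1$ uniformly on $J$. By dominated convergence, $\mathcal E_U$ tends uniformly on $J$ to $E[h'^2\mathcal E(h,\gamma)]/E[h'^2]$. This limit is continuous in $\gamma$ and lies in $(0,1)$. For small $\Delta$, the absolute value of (A.14) is thus bounded by a constant below one.

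Now let $k=0$. Write $y=2\Phi(d)-1$, where $\Phi$ is the standard normal distribution function. At the price $y$, the slope $g_x$ decreases with $\gamma$ because $\mathcal E>0$. Its limit as $\gamma\to0$ is $2d\,\Phi'(d)$. Dufresne's identity gives $E\Psi(4s^2A_\infty^{(-1)})=1-e^{-s}$, so its limit as $\gamma\to\infty$ is $-(1-y)\log(1-y)$.

The ratio of these limits is $d\,\lambda(d)/\int_0^d\lambda$, where $\lambda=\Phi'/(1-\Phi)$. It is at most $2$, because $d/\lambda(d)=\int_0^\infty e^{-z-z^2/(2d^2)}dz$ is increasing. Hence $\sup h'\le2\inf h'$, and

$$1-\rho\le4(1-e^{-\kappa^0\Delta})\le0.6.$$

It follows that $\beta<1.64$, and (A.14) is at most $1.64\times0.46<0.76$ in absolute value.

In both cases $\log\bar\gamma$ is a contraction of $J$ that fixes its center. The functions $\bar\kappa$ and $\bar m$ are Lipschitz on $J$. Choose $\mathcal C$ to contain their range in its interior. Then $\bar\theta$ is a contraction for the norm $\epsilon|\theta_1|+\epsilon|\theta_2|+|\theta_3|$ when $\epsilon$ is small. ∎

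### Proof of Proposition 5.2

All quantities are evaluated at $\theta^0$. Write $X_\Delta=m+\rho(X_0-m)+\sigma_\Delta\varepsilon$, where $\rho=e^{-\kappa\Delta}$, $\sigma_\Delta^2=\gamma^2(1-\rho^2)/(2\kappa)$, and $\varepsilon$ is standard normal and independent of $X_0$.

The latent score for $\log\gamma$ is $\varepsilon^2-1$. With $n=-\gamma g_\gamma/g_x$, the observable score, including the Jacobian term, is

$$\varepsilon^2-1+\mathcal E(X_\Delta)-\varepsilon\,\frac{n(X_\Delta)-\rho\,n(X_0)}{\sigma_\Delta}.$$

Since $n'=\mathcal E$ is bounded and continuous, this converges in $L^2$ to $(1-\mathcal E_0)(\varepsilon^2-1)$.

The scores for $(\kappa,m)$ are the same in both models. After division by $\sqrt\Delta$, they converge in $L^2$ to nonzero multiples of $(X_0-m)\varepsilon$ and $\varepsilon$. These limits are linearly independent, and they are orthogonal to both limit scores for $\log\gamma$. This gives the limits of $v_{\rm lat}$ and $v_{\rm obs}$.

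Only the last column of $D$ can be nonzero, and $B=\Sigma$. Hence $v_{\rm it}=v_{\rm lat}/(1-D_{33})^2$. By (A.14), $D_{33}\to E\mathcal E_0$.

If $k=0$, the variable $z=1-\mathcal E_0$ lies in $[a,1]$ with $a=0.54$. Thus $Ez^2\le(1+a)Ez-a$, which yields the Kantorovich bound $(Ez)^2/Ez^2\ge4a/(1+a)^2>0.91$. ∎

### Proof of Proposition 6.1

Write $X_r=m+e^{-\kappa r}(x-m)+\varsigma Z_r$, with $Z_r=\sqrt{2\kappa}\int_0^re^{-\kappa(r-v)}dW_v$. Put $I=\int_0^\tau e^{2X_r}dr$ and $H=-\log(1-g)$. We use the elementary bounds $e^{-1-v}\le1-\Psi(v)\le e^{-v/8}$ and $\Psi(v)\le\sqrt v$.

**Lemma A.1** *Let $(\kappa,\varsigma)$ range over a compact subset of $(0,\infty)^2$. There is a constant $C$ such that, for all $m$ and $\tau$:*

*a) if $x\ge0$, then $H\le3e^x/\gamma+\kappa m^2\tau/\varsigma^2+C(1+\tau)$;*

*b) if $x\ge C+\log(1+|m|+1/\tau)$, then $H\ge e^x/(100\gamma)$;*

*c) if $x\le0$, then $C^{-1}\min(1,\sqrt\tau)\,e^{x-|m|}\le g\le\sqrt\tau\,\exp(|m|+\varsigma^2+e^{-\kappa\tau}x)$.*

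*Proof.* a) Let $f(r)=\max\{0,-\log(e^{-x}+\gamma r)\}$. A Cameron–Martin shift turns $X$ into $f+\varsigma Z$, and Jensen's inequality gives

$$H\le1+E\int_0^\tau e^{2f+2\varsigma Z}dr+\frac1{2\gamma^2}\int_0^\tau\big(f'+\kappa(f-m)\big)^2dr.$$

We have $\int e^{2f}\le e^x/\gamma+\tau$, $\int f'^2\le\gamma e^x$ and $\int f^2\le2/\gamma$. On a fixed initial interval, $Ee^{2\varsigma Z_r}\le2$. Beyond that interval, both $f$ and $Ee^{2\varsigma Z_r}$ are bounded. Part a) follows.

b) Let $\delta=e^{-x}/\gamma$, which is at most $\tau$. On $[0,\delta]$ the mean of $X$ moves by at most $1/2$. The probability that $\varsigma Z$ falls below $-1/2$ on this interval is at most $\exp(-1/(16\gamma^2\delta))$. Outside this event, $I\ge e^{x-2}/\gamma$. Hence $1-g\le2\exp(-e^x/(60\gamma))$, which gives b).

c) The mean of $X_r$ lies between $x-|m|$ and $|m|+e^{-\kappa\tau}x$. For the upper bound use $g\le\sqrt{EI}$. For the lower bound use $\Psi(a^2v)\ge a\Psi(v)$ for $0<a\le1$. ∎

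By the lemma and the monotonicity of $h$, we have $|h(x)|\le C(1+|x|)$ locally uniformly in $\theta$. The moments in (6.1) are therefore finite and continuous in $\theta$.

*Proof of i).* Let $W^*=\sup_{r\le\tau}|W_r|$, and let $\Xi=I\Psi'(I)$, which is bounded. We have $|\partial_\theta X_r|\le C(1+|x|+W^*)$ and $\partial_xX_r\ge e^{-\kappa\tau}$. Jensen's inequality gives

$$\frac{E[\Xi W^*]}{E\Xi}\le\log\frac{E[\Xi e^{W^*}]}{E\Xi}\le C-\log E\Xi\le Ce^{2|x|},$$

where the last step restricts the expectation to $\{W^*\le1\}$. Thus $|g_\theta/g_x|\le Ce^{2|x|}$, locally uniformly in $\theta$ and uniformly as $\varsigma\to0$. We may therefore differentiate (6.1) under the expectations.

The Hermite expansion of $h$ gives $\bar\kappa\ge\kappa^0$, with equality at $\theta^0$. The $\kappa$-row of the Jacobian at $\theta^0$ thus vanishes. The other two rows are $E[\partial_\theta h]$ and $E[\partial_\theta h\,(X_0-m^0)/\varsigma^0]$, where $\partial_\theta h=-(g_\theta/g_x)(X_0,\theta^0)$.

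Let $\varsigma^0\to0$. The path $X$ tends to the constant $m^0$, so

$$\partial_\varsigma h\to0,\qquad\partial_mh\to-\frac{\int_0^\tau(1-e^{-\kappa^0r})\,dr}{\int_0^\tau e^{-\kappa^0r}dr}=1-\frac{\kappa^0\tau}{1-e^{-\kappa^0\tau}}=:\lambda<-1.$$

By dominated convergence, the $(m,\varsigma)$ block of the Jacobian tends to $\operatorname{diag}(\lambda,0)$. This proves *i)*.

*Proof of ii).* We construct a trial parameter under which a rare left tail supplies most of the variance of the implied state. Let $M$ be large, $\tau=M^2$ and $\theta^0=(1,M,1)$. Consider the trial values

$$\varsigma=30,\qquad 2\le\kappa\le\kappa^*:=180000,\qquad m=M+\log(\gamma/\gamma^0)+\mu,\qquad|\mu|\le8.$$

Put $x^*=-e^{M^2/2}$. For large $M$, these values and $\theta^0$ all satisfy

$$\frac{e^x}{100\gamma}\le H(x,\theta)\le\frac{4e^x}\gamma\quad(x\ge M/4),\qquad H(0,\theta)\le\frac{2\kappa M^4}{\varsigma^2},\qquad H(x^*,\theta)\ge\frac{\kappa M^4}{100\varsigma^2}. \tag{A.15}$$

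The first two statements follow from the lemma. For the third, start $X$ at $x^*$. Its average over $[\tau/2,\tau]$ is Gaussian, with mean $M+O(1)$ and variance at most $4\varsigma^2/(\kappa\tau)$. This average is below $M/2$ with probability at most $\exp(-\kappa M^4/(72\varsigma^2))$. Otherwise $I\ge\tau e^M/2$ by Jensen's inequality, and the third statement follows.

Split $h(X_0)-m=\zeta_1+\zeta_2$, where $\zeta_1$ is the part on $\{X_0\ge M/2\}$ and $\zeta_2$ is the part on its complement. By the first statement in (A.15), $\zeta_1$ is within $\log400<6$ of $X_0-M-\mu$ on that event. Hence $\|\zeta_1\|_2\le15$. For large $M$, we also have $E\zeta_1>1$ when $\mu=-8$, and $E\zeta_1<-1$ when $\mu=8$.

When $\kappa=2$, (A.15) gives $H(0,\theta)\le H(x^*,\theta^0)$. So $0\le h\le M$ on $[x^*,M/2]$. For $x<x^*$, part c) of the lemma gives $h(x)\ge2e^{2M^2}x$. Gaussian tail bounds then show that $E\zeta_2^2\to0$.

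When $\kappa=\kappa^*$, (A.15) gives $H(0,\theta^0)\le H(x^*,\theta)$. So $h\le x^*$ on $(-\infty,0]$, and $E\zeta_2^2\ge e^{M^2}\Phi(-M)\to\infty$. Both limits are uniform in $\mu$.

Let $[\,\cdot\,]_1$ denote truncation to $[-1,1]$. The two continuous functions

$$E\zeta_1+[E\zeta_2]_1,\qquad E\zeta_1^2+E\zeta_2^2-900$$

have opposite signs on the $\mu$-faces and on the $\kappa$-faces of the rectangle, respectively. By the Poincaré–Miranda theorem they have a common zero $(\mu,\kappa)$. At this point $|E\zeta_2|\le30\,P(X_0<M/2)^{1/2}<1$, so the truncation is inactive. Thus $\bar m=m$ and $\bar\varsigma=\varsigma$.

The function $h$ does not depend on $\Delta$, which we now choose. Let $\rho(\Delta)$ be the correlation in (6.1), and let $P_r$ be the transition semigroup of $X$ under $\theta^0$. Nelson's (1973) inequality states that $\|P_{\Delta/2}f\|_2\le\|f\|_{1+e^{-\Delta}}$. By Hölder's inequality, $\|\zeta_2\|_{1+e^{-\Delta}}\to0$ as $M\to\infty$ for fixed $\Delta$. At $\Delta=1/\kappa^*$ and for large $M$, we therefore have

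$$\rho(\Delta)=\frac{\|P_{\Delta/2}(\zeta_1+\zeta_2)\|_2^2}{900}\le\frac14+o(1)<e^{-1}\le e^{-\kappa\Delta}.$$

Fix such an $M$. The Hermite expansion gives $\rho(\Delta)\ge a^2e^{-\Delta}$, where $a=\operatorname{Corr}(h(X_0),X_0)>0$. Since $\kappa\ge2$, we have $\rho(\Delta)>e^{-\kappa\Delta}$ for large $\Delta$. By continuity, $\rho(\Delta)=e^{-\kappa\Delta}$ for some $\Delta$. For this sampling interval, $\theta=(\kappa,m,30)$ is a fixed point of $\bar\theta$ different from $\theta^0$. ∎
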